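# Conjugate-Gradient Followers under Feedback: A Sharp Amplification Law and Convergence without Inner Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner–outer methods often replace a linear solve by a few conjugate-gradient (CG) steps started from the previous answer. This follower is a nonlinear map of its state, and the usual stability arguments require the number $k$ of inner steps to grow like the square root of the condition number $\kappa$. We show that below a universal feedback strength there is no such requirement. If the exact outer iteration is a contraction, linear or not, with factor $r\le1/300$ in the Euclidean or the energy norm, then the truncated iteration converges for every sequence of inner budgets. Its residual never grows by more than a factor $1+60r$, and it reaches accuracy $\varepsilon$ in $O((1+\kappa/k^2)\log(1/\varepsilon))$ rounds. For $k\le\sqrt\kappa$ this is the worst-case rate of restarted CG with no feedback at all. Some restriction on $r$ is necessary, and stability is not monotone in the budget. For $0.84\le r<1$, one step per round always converges and so do $C_r\sqrt\kappa$ steps, but every budget from $2$ to $c\sqrt\kappa$ diverges on some linear instance. For a leader that moves arbitrarily, the worst-case amplification is $\Theta(\sqrt{\log(2+\kappa/k^2)})$. These results answer a question of Ariq and Wiest on the transients of CG followers and extend the answer to two-way feedback.

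## 1 Introduction

Bilevel optimization, splitting methods and Picard iterations repeatedly solve a positive definite system whose right-hand side is set by an outer variable. We call the outer variable the leader and the inner solver the follower. If $u_t$ is the exact solution in round $t$, a common follower is

$$
y_{t+1}=\mathrm{CG}_{k_t}(y_t;u_t),\tag{1}
$$

the result of $k_t$ CG steps on $Hy=Hu_t$ started from $y_t$. With two-way feedback the target depends on the follower, $u_t=T(y_t)$, and exact solves would give the fixed-point iteration $y_{t+1}=T(y_t)$.

Suppose that $T$ contracts by a factor $r$ and that one round reduces the inner error by a factor $\rho$. The triangle inequality proves convergence when $r<(1-\rho)/(1+\rho)$, and in the energy norm the orthogonality of CG improves this to $r^2<(1-\rho)/(1+\rho)$. For $k\le\sqrt\kappa$ the worst-case value of $1-\rho$ has order $k^2/\kappa$. Even the better condition therefore asks for $k\gtrsim r\sqrt\kappa$, and certifies no fixed budget as the conditioning deteriorates.

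Ariq and Wiest (2026) showed that such gap-dependent estimates can be misleading. For a positive semidefinite linear follower driven by an isotropic leader, they bound the transient by the sensitivity of the solution map alone. They left open both CG followers, whose transient is not a matrix power, and two-way feedback. We ask whether sensitivity still controls the iteration when both are present. The difficulty is that the CG polynomial changes with the state and can be very large on part of the spectrum.

**Contributions.**

1. We determine, up to universal constants, the worst amplification of a bounded target path for every budget and condition number (Theorem 3). For an isotropic leader the amplification is bounded independently of $\kappa$, but it can exceed that of an exact solver (Proposition 5).
2. Our main result is a universal stability threshold (Theorem 6). For $r\le1/300$, every budget sequence converges, with a transient close to one and a rate of optimal order.
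3. We obtain a threshold independent of the follower for contractive leaders with their own dynamics (Theorem 8).
4. For $0.84\le r<1$ we identify the safe constant budgets, up to constants, as $k=1$ and $k\gtrsim\sqrt\kappa$ (Theorem 9).

**Scope.** The matrix $H$ is fixed and arithmetic is exact. The feedback may be nonlinear and the dimension is arbitrary. The paper is theoretical, and its numerical constants are not optimized.

### 1.1 Related work

**Two-stage iterations.** Nichols (1973) proved convergence of two-stage methods with sufficiently many inner steps. Convergence for any number of stationary inner steps is known under nonnegativity or H-matrix hypotheses (Lanzkron et al., 1991; Frommer and Szyld, 1992). General inner solvers, including CG, are usually treated through a relative inner tolerance (Golub and Overton, 1988; Bramble et al., 1997; Birken, 2015). We know of no earlier condition on a general outer contraction that covers all CG budgets uniformly in $\kappa$.

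**Warm starts in optimization and control.** Analyses of warm-started bilevel methods (Ji et al., 2021; Arbel and Mairal, 2022) and of time-distributed predictive control (Liao-McPherson et al., 2020) combine an inner contraction rate with a bound on the leader's motion. Corollary 4 shows that an argument using only the size of the target cannot reach a threshold independent of $\kappa$.

**CG and gradient flow.** Lemma 1 is a form of an inequality of Nemirovskii (1986), which is central to the regularization theory of CG (Hanke, 1995). Hucker and Reiß (2025) and Hucker, Reiß and Stark (2025) truncate the CG polynomial at its first zero, and the latter paper uses its slope at the origin as a gradient-flow time. We take both devices from them. Their results concern one run with a fixed right-hand side, whereas we compose many runs with a moving one. The order $\sqrt{\log\kappa}$ also appears as the worst path length of gradient flow on quadratics (Gupta et al., 2021), and our lower bound shares their use of geometrically spaced eigenvalues. The induction over scales in Theorem 6 resembles perturbation proofs of Schauder estimates (Caffarelli, 1989).

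**Organization.** Section 2 describes one CG round. Section 3 treats prescribed target paths, Section 4 weak feedback, and Section 5 strong feedback. Complete proofs are in Appendix A.

## 2 Conjugate-Gradient Followers

The follower minimizes $g(x,y)=\frac12y^\top Hy+y^\top G(x)$, with solution map $y^\star(x)=-H^{-1}G(x)$. The target $u_t$ is this solution at the current leader iterate, and $e_t=y_t-u_t$ is the error at the start of round $t$. The algorithm uses only the right-hand side $Hu_t$.

**Assumption 1 (CG follower).** The matrix $H$ is symmetric with spectrum in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu$. The iterate $y_{t+1}$ minimizes $(y-u_t)^\top H(y-u_t)$ over
$$
y_t+\operatorname{span}\{He_t,\dots,H^{k_t}e_t\}.
$$
The budgets satisfy $k_t\ge k\ge1$ and are otherwise arbitrary.

In particular, any stopping rule that allows at least one step is covered.

**Notation.** Fix $\beta\in[0,1]$ and put $\|v\|=\|H^{\beta/2}v\|_2$. This is the Euclidean norm for $\beta=0$ and the energy norm for $\beta=1$. No constant below depends on $\beta$ or on the dimension. For a function $w\ge0$ of the eigenvalue $\lambda$, write $|v|_w=\|w(H)^{1/2}v\|$. We abbreviate $w(H)v$ to $wv$, and write $\log_+=\max\{0,\log\}$.

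The residual measure $\nu_v$ places mass $\lambda^2\|\Pi_\lambda v\|_2^2$ at each eigenvalue $\lambda$, where $\Pi_\lambda$ is the spectral projector. With $m=2-\beta\in[1,2]$,
$$
\|v\|^2=\int\lambda^{-m}\,d\nu_v .
$$

Consider a round with budget $k_t$ and error $e\ne0$. Put $\nu=\nu_e$ and $n=\min\{k_t,|\operatorname{supp}\nu|\}$. We use the following standard description (Hestenes and Stiefel, 1952; Hanke, 1995). The error after the round, measured against the same target, is
$$
e^+=p(H)e,\qquad p(\lambda)=\prod_{i=1}^n(1-\lambda/\vartheta_i),\qquad \mu\le\vartheta_1<\dots<\vartheta_n\le L .
$$
The polynomial $p$ is orthogonal in $L^2(\nu)$ to all polynomials of lower degree. It minimizes $\int f^2\lambda^{-1}d\nu$ subject to $f(0)=1$ and $\deg f\le k_t$. Its zeros, the Ritz values, are the eigenvalues of the quadratic form $\int\lambda f^2d\nu$ relative to $\int f^2d\nu$ on polynomials of degree less than $n$. In particular,

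$$
\int\lambda f^2\,d\nu\ge\vartheta_1\int f^2\,d\nu\qquad(\deg f<k_t).\tag{2}
$$

Define
$$
\theta=\vartheta_1,\qquad \alpha=\sum_i\vartheta_i^{-1},\qquad q=p\,\mathbf 1_{[0,\theta)} .
$$
If $e=0$ we take $p=1-\lambda/\mu$. We call $\alpha$ the *duration* of the round. It satisfies $\alpha\ge1/\theta\ge1/L$.

**Lemma 1 (One round).** *The function $q$ is nonnegative, nonincreasing and convex on $[0,\infty)$, and*

$$
1-\alpha\lambda\le q(\lambda)\le\min\{\exp(-\alpha\lambda),(1-\lambda/\theta)_+\}.\tag{3}
$$

*Moreover $e^+=qe+o$, where $o$ is supported on eigenvalues $\lambda\ge\theta$ and*

$$
\|o\|^2\le\theta^{-m}\int q\,d\nu\le|e|_{q\lambda/\theta}^2\le|e|^2_{q(1-q)} .\tag{4}
$$

*In particular $\|e^+\|\le\|e\|$.*

Below its first Ritz value, a round thus behaves like gradient flow run for time $\alpha$. Above that value it leaves an *overflow* $o$. We do not control the direction of the overflow, but its size is bounded by the progress made on the slow modes.

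## 3 A Sharp Law for Amplification

We begin with leaders about which only the range of the target is known.

**Definition 2 (Worst-case amplification).** Let $\mathrm{Amp}^\star(\kappa,k)$ be the supremum of $\|y_t\|$ over all horizons and all instances of Assumption 1 with $\|y_0\|\le1$ and $\sup_t\|u_t\|\le1$.

**Theorem 3 (Amplification law).** *For all $\kappa\ge1$ and $k\ge1$,*

$$
\max\Big\{1,\tfrac17\sqrt{\lfloor\log_5(\kappa/k^2)\rfloor_+}\Big\}\le\mathrm{Amp}^\star(\kappa,k)\le1+19\sqrt{8+2\log_+(\kappa/k^2)} .\tag{5}
$$

*Hence $\mathrm{Amp}^\star(\kappa,k)=\Theta(\sqrt{\log(2+\kappa/k^2)})$. The lower bound holds with the constant budget $k_t=k$.*

*Proof sketch.* Lemma 1 yields an invariant set in which every dyadic band of eigenvalues carries bounded mass. CG optimality controls all bands above $L/k^2$ together, and the remaining bands add in squares. For the lower bound, the leader keeps CG occupied with components at $k$ Chebyshev nodes while it fills the slow bands one at a time (proof in Appendix A). ∎

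The same law gives the stability threshold when the leader may act on stale information.

**Corollary 4 (Delayed feedback).** *Let $\Lambda=\sqrt{\log(2+\kappa/k^2)}$. Consider instances of Assumption 1 in which, for some finite delay $d$,*
$$
\|u_t\|\le r\max_{(t-d)_+\le j\le t}\|y_j\|\qquad\text{for all }t .
$$
*There are universal constants $c_1,C_1>0$ such that $y_t\to0$ in every such instance if $r\le c_1/\Lambda$, and $y_t\not\to0$ in some such instance if $r\ge C_1/\Lambda$.*

### 3.1 The isotropic leader

Ariq and Wiest (2026) study the leader $x_{t+1}=\gamma x_t$ with $0\le\gamma<1$ and target $u_t=Rx_{t+1}$. An exact solver has joint Euclidean amplification $\max\{1,\gamma(1+\|R\|_2^2)^{1/2}\}$, and CG stayed below this value in their experiments. In the worst case that observation holds only up to a constant factor.

**Proposition 5 (Isotropic leader).** *In this model, every budget sequence satisfies*
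$$
\|y_t\|_2\le\|y_0\|_2+2\gamma\|Rx_0\|_2 .
$$
*There is an instance with a three-dimensional follower and $k_t=1$ in which*
$$
\|(x_3,y_3)\|_2>(1+\|R\|_2)\,\|(x_0,y_0)\|_2 .
$$

## 4 Weak Feedback: A Universal Threshold

The threshold in Corollary 4 tends to zero as $\kappa$ grows. A leader that responds through a fixed Lipschitz map has more structure, because its targets are close whenever the corresponding follower states are close. This is enough to remove $\kappa$.

**Assumption 2 (Contractive feedback).** The target is $u_t=T(y_t)$, where $\|T(y)-T(y')\|\le r\|y-y'\|$ for all $y,y'$, with $r<1$.

Let $y_\infty$ be the fixed point of $T$. The error $e_t=y_t-T(y_t)$ is now the fixed-point residual, and
$$
(1-r)\|y_t-y_\infty\|\le\|e_t\|\le(1+r)\|y_t-y_\infty\| .
$$

**Theorem 6 (Convergence for every budget).** *Let Assumptions 1 and 2 hold with $r\le1/300$. Then*

$$
\|e_b\|\le(1+60r)\|e_a\|\qquad\text{for all }a\le b .\tag{6}
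$$

*There is also a universal constant $C$ such that, for $0<\varepsilon\le1/2$,*

$$
\|e_t\|\le\varepsilon\|e_0\|\qquad\text{whenever}\quad t\ge C\Big(1+\frac{\kappa}{k^2}\Big)\log\frac1\varepsilon .\tag{7}
$$

*Proof sketch.* Fix a final round and measure time by the total duration that remains. While this time falls by a factor of $16$, the motion of the target affects the final error by at most a constant times its oscillation. There may be about $\log\kappa$ such stages. However, during each stage the part of the error that can still move before the final round shrinks by a constant factor. The oscillations of the follower, and hence of the target, therefore form a geometric series. That shrinkage relies on the same estimate for a shorter interval, so the argument closes by induction (proof in Appendix A). ∎

As an example, consider $Hy+\mathcal N(y)=f$, with $\mathcal N$ evaluated at the previous iterate. The term $\mathcal N$ may be nonsymmetric or nonlinear. The theorem applies if its Lipschitz constant from the energy norm to the dual norm is at most $1/300$. Conforming Galerkin discretizations inherit this condition from the continuous problem, so one budget is stable on all meshes.

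For $\beta=1$ the theorem also covers any fixed symmetric positive definite preconditioner $M$. Preconditioned CG is CG for $M^{-1/2}HM^{-1/2}$ in the variable $M^{1/2}y$, and this substitution preserves the energy norm.

**Remark 7 (The rate is sharp).** The factor $\kappa/k^2$ is needed even for $T=0$, by the classical worst case for CG (Greenbaum, 1979). Let $\mathsf C_k$ be the Chebyshev polynomial. Give the residual measure the masses $(\frac12,1,\dots,1,\frac12)$ at the $k+1$ extreme points of $\mathsf C_k$, mapped to $[\mu,L]$. By discrete orthogonality, $p$ is the normalized Chebyshev polynomial. Its modulus is constant on these points, so every round multiplies $\|e_t\|$ by
$$
1/\mathsf C_k\big(\tfrac{\kappa+1}{\kappa-1}\big)\ge\exp\big(-2k^2/(\kappa-1)\big).
$$

### 4.1 Leaders with their own dynamics

In two-time-scale methods the leader also approaches its response gradually.

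**Assumption 3 (Contractive leader).** The target is $u_t=y^\star(x_t)$, where $y^\star$ is $s$-Lipschitz for some norm on the leader space and $s>0$. The leader moves by $x_{t+1}=F(x_t,y_{t+1})$, where
$$
\|F(x,y)-F(x',y')\|\le\gamma\|x-x'\|+c\|y-y'\|,\qquad 0\le\gamma<1 .
$$
With $x^\star(y)$ the fixed point of $F(\cdot,y)$, the number $\chi\ge1$ satisfies
$$
\|F(x,y)-x\|\le\chi(1-\gamma)\|x-x^\star(y)\|\qquad\text{for all }x,y .
$$

The value $\chi=(1+\gamma)/(1-\gamma)$ is always admissible. For an isotropic leader $F(x,y)=\gamma x+B(y)$ we may take $\chi=1$. The loop gain $r=cs/(1-\gamma)$ is the product of the Lipschitz bounds for the two solution maps.

**Theorem 8 (Two-way coupled dynamics).** *Let Assumptions 1 and 3 hold with $\chi r\le10^{-5}$. Then*

$$
\|e_t\|\le1.02\,\|e_0\|+100\,\chi s\,\|x_0-x^\star(y_0)\|\qquad\text{for all }t,\tag{8}
$$

*and $(x_t,y_t)$ converges linearly to the unique equilibrium.*

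For an isotropic leader, the condition on the loop gain and the bound (8) involve neither spectral gap. This carries the sensitivity bound of Ariq and Wiest, with larger constants, to a CG follower with two-way feedback.

## 5 Strong Feedback: More Inner Steps Can Destabilize

One might expect Theorem 6 to hold for every $r<1$, since both the cheapest follower and an exact one converge in that range. The budgets between them behave differently.

**Theorem 9 (Safe and unsafe budgets).** *Let Assumptions 1 and 2 hold.*

1. *If $k_t=1$ for all $t$, then $y_t\to y_\infty$ linearly.*
2. *If $k\ge4(1-r)^{-1/3}\sqrt\kappa$, then $y_t\to y_\infty$ linearly.*
3. *There is a universal $C_0$ with the following property. For every $k\ge2$ and $\kappa\ge C_0k^2$, there is an instance in dimension $k+1$, with $k_t=k$ and a linear map $T$ of norm at most $0.84$, in which $\|y_t\|$ grows exponentially.*

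*Proof sketch.* A single step has a quadratic Lyapunov function, and a large budget is nearly an exact solve. For intermediate budgets, small additional error components make CG miss a slow mode in every second round. The iteration then alternates between a partial solve and a full solve, and this alternation is unstable for a suitable scaled rotation (proof in Appendix A). ∎

## 6 Discussion

The stability of a warm-started CG follower depends qualitatively on the strength of the feedback. Below a universal level, every stopping rule is safe and the feedback costs only a constant factor in the worst-case rate. Near $r=1$, the familiar requirement $k\gtrsim\sqrt\kappa$ is necessary, with the sole exception of one step per round. When nothing is known about the leader beyond the size of its targets, the conditioning enters through $\sqrt{\log(2+\kappa/k^2)}$.

We leave three problems open. The first is the largest contraction factor for which all budgets are safe, which we locate only between $1/300$ and $0.84$. Our divergent example uses a chosen initial state and does not describe typical starts. The second is a Hessian that changes with the leader, since our proofs use one spectral decomposition throughout. The third is the correct dependence on $\chi$ in Theorem 8.

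## References

- M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*, 2022.
- A. H. Ariq and D. Wiest. Transient amplification in cascaded gradient methods: exact minimax laws and tracking without resonance. arXiv:2606.04031, 2026.
- P. Birken. Termination criteria for inexact fixed-point schemes. *Numer. Linear Algebra Appl.* 22, 2015.
- J. H. Bramble, J. E. Pasciak and A. T. Vassilev. Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM J. Numer. Anal.* 34, 1997.
- L. A. Caffarelli. Interior a priori estimates for solutions of fully non-linear equations. *Ann. of Math.* 130, 1989.
- A. Frommer and D. B. Szyld. H-splittings and two-stage iterative methods. *Numer. Math.* 63, 1992.
- G. H. Golub and M. L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.* 53, 1988.
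- A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33, 1979.
- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22, 2021.
- M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, 1995.
- M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 1952.
- L. Hucker and M. Reiß. Early stopping for conjugate gradients in statistical inverse problems. *Numer. Math.*, 2025.
- L. Hucker, M. Reiß and T. Stark. Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542, 2025.
- K. Ji, J. Yang and Y. Liang. Bilevel optimization: convergence analysis and enhanced design. *ICML*, 2021.
- P. J. Lanzkron, D. J. Rose and D. B. Szyld. Convergence of nested classical iterative methods for linear systems. *Numer. Math.* 58, 1991.
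- D. Liao-McPherson, M. M. Nicotra and I. Kolmanovsky. Time-distributed optimization for real-time model predictive control: stability, robustness, and constraint satisfaction. *Automatica* 117, 2020.
- A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.* 26, 1986.
- N. K. Nichols. On the convergence of two-stage iterative processes for solving linear equations. *SIAM J. Numer. Anal.* 10, 1973.

## Appendix A. Proofs

Multiplying $H$ by a positive number changes neither the iterates nor ratios of norms. In Lemmas 10 and 11, and in the proofs of Theorems 3, 6 and 9 and Corollary 4, we therefore take
$$
L=k^2,\qquad \mu=k^2/\kappa .
$$

The next two lemmas measure how much $k$ steps can resolve. The first uses Jackson's kernel, and the second an inequality of Fejér.

**Lemma 10 (A localizing polynomial).** *There is a polynomial $P$ of degree less than $k$ with $P(0)=1$, $P\ge4/9$ on $[0,1]$, and $0\le P\le\min\{1,16\lambda^{-2}\}$ on $[0,k^2]$.*

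*Proof.* Let $n=\lceil k/2\rceil$ and $\lambda=k^2\sin^2\varphi$. The function
$$
f=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2=\frac1{n^2}\sum_{i,j=1}^n\cos\big(2(i-j)\varphi\big)
$$
is a polynomial of degree $n-1$ in $\lambda$, with $f(0)=1$ and $0\le f\le\min\{1,4/\lambda\}$. Using $\cos2j\varphi\ge1-2j^2\sin^2\varphi$ and $\sum_{i,j}(i-j)^2=n^2(n^2-1)/6$, we get $f\ge1-\lambda/3$. Take $P=f^2$. ∎

Let $\xi_1<\dots<\xi_k$ be the zeros of $\mathsf C_k(1-2\lambda/k^2)$. They lie in $(0,k^2)$. Since $\mathsf C_k'(1)=k^2$, they satisfy $\sum_j1/\xi_j=2$. Hence

$$
\xi_j\ge\tfrac12,\qquad\sum_j(2\xi_j)^{-m}\le1 .\tag{9}
$$

**Lemma 11 (Decoy modes).** *Suppose $\nu_e=\nu'+\nu''$, where $\nu'$ is supported on $\{\xi_1,\dots,\xi_k\}$ with mass at least $\omega>0$ at each point, and $\nu''$ is a measure on $[0,k^2]$ of total mass at most $\omega/2$. Then a round with budget $k$ has $\alpha\le4$.*

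*Proof.* Write a polynomial of degree less than $k$ as $f=\sum_{i<k}c_i\mathsf C_i(1-2\lambda/k^2)$. On $[0,k^2]$, Cauchy–Schwarz and discrete orthogonality give
$$
f(\lambda)^2\le(2k-1)\Big(c_0^2+\tfrac12\sum_{i\ge1}c_i^2\Big)\le2\sum_jf(\xi_j)^2 .
$$
Thus $\int f^2d\nu_e\le2\int f^2d\nu'$, while $\int\lambda f^2d\nu_e\ge\int\lambda f^2d\nu'$. The Ritz values of $\nu'$ are the $\xi_j$. The min–max principle gives $\vartheta_j\ge\xi_j/2$, so $\alpha\le4$. ∎

### Proof of Lemma 1

Lemma 1 describes $q$ and bounds the overflow. On $[0,\theta]$, each factor of $p$ is affine, decreasing and takes values in $[0,1]$. Their product is therefore decreasing and convex and satisfies (3). These properties persist when it is extended by zero.

Let $o=\mathbf 1_{[\theta,\infty)}e^+$. Since $p$ is orthogonal to the polynomial $p/(\theta-\lambda)$,
$$
\int_{\lambda>\theta}\frac{p^2}{\lambda-\theta}\,d\nu=\int_{\lambda<\theta}\frac{p^2}{\theta-\lambda}\,d\nu\le\frac1\theta\int q\,d\nu .
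$$
For $\lambda>\theta$ we have $\lambda^{-m}\le\theta^{1-m}/(\lambda-\theta)$, which proves the first inequality of (4). The other two follow from $(\lambda/\theta)^m\le\lambda/\theta\le1-q$ on $[0,\theta]$. Finally, $\|e^+\|^2=|e|_{q^2}^2+\|o\|^2\le|e|_q^2\le\|e\|^2$.

### Proof of Theorem 3

Theorem 3 gives matching bounds for $\mathrm{Amp}^\star(\kappa,k)$.

**An invariant set.** Put
$$
w_s(\lambda)=(\lambda/s)\mathbf 1_{\lambda\le s},\qquad N(v)=\sup_{s>0}|v|_{w_s}.
$$
Then $N$ is a norm and $N(v)\le\|v\|$. For every nonincreasing $f\ge0$,

$$
|v|^2_{\lambda f}\le N(v)^2\int_0^\infty f(\lambda)\,d\lambda .\tag{10}
$$

For indicators of intervals starting at zero this is the definition of $N$, and the general case follows by integrating over level sets.

A round with state $y$ and target $u$ produces $y^+=qy+o+(1-q)u$. Fix $s\ge\mu$, since smaller $s$ contribute nothing to $N$.

If $s<\theta$, let $\delta=1-q(s)\in[1/\kappa,1]$. By convexity $q(\lambda)\le1-\delta\lambda/s$ on $[0,s]$, and $o$ has no component there. So (10) gives
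$$
|y^+|_{w_s}\le\sqrt{1-\delta+\delta^2/3}\;N(y)+\delta\|u\|\le(1-\delta/3)N(y)+\delta\|u\| .
$$

If $s\ge\theta$, then (3), (4) and (10) give
$$
|qy|_{w_s}^2\le\tfrac13N(y)^2,\qquad\|o\|\le|y|_{q\lambda/\theta}+\tfrac12\|u\|\le\tfrac1{\sqrt2}N(y)+\tfrac12\|u\| .
$$
The vectors $qy$ and $o$ have disjoint spectral supports, so
$$
|y^+|_{w_s}\le\sqrt{5/6}\;N(y)+\tfrac32\|u\|\le\tfrac{11}{12}N(y)+\tfrac32\|u\| .
$$

In both cases $|y^+|_{w_s}\le(1-\zeta)N(y)+18\zeta\|u\|$ for some $\zeta\in[1/(12\kappa),1]$. Hence, whenever $\|u\|\le U$,

$$
\big(N(y^+)-18U\big)_+\le\Big(1-\frac1{12\kappa}\Big)\big(N(y)-18U\big)_+ .\tag{11}
$$

Translating the target to zero also gives $N(e^+)\le N(e)$.

**The upper bound.** Apply (10) with $f=\min\{1/\mu,1/\lambda\}\mathbf 1_{\lambda\le1}$ to obtain
$$
\|\mathbf 1_{\lambda\le1}v\|^2\le\big(1+\log_+(1/\mu)\big)N(v)^2 .
$$
CG optimality and Lemma 10 give
$$
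\|\mathbf 1_{\lambda>1}e^+\|^2\le\int P^2\lambda^{-1}d\nu_e\le\|\mathbf 1_{\lambda\le1}e\|^2+|e|^2_{\lambda P^2}.
$$
By (10) with $f=\min\{1,256\lambda^{-4}\}$, the last term is at most $6N(e)^2$. Adding the two spectral parts and using $N(e_t)\le N(y_t)+\|u_t\|$ yields

$$
\|y_{t+1}\|\le\|u_t\|+\sqrt{8+2\log_+(\kappa/k^2)}\;\big(N(y_t)+\|u_t\|\big).\tag{12}
$$

In Definition 2 we have $N(y_t)\le18$ for all $t$ by (11). This proves the upper bound.

**The lower bound.** The bound $1$ holds at $t=0$. Suppose $n=\lfloor\log_5(\kappa/k^2)\rfloor\ge1$. Let $H$ have the eigenvalues $\xi_1,\dots,\xi_k$ and the slow eigenvalues $5^{-1},\dots,5^{-n}$. Use coordinates in an eigenbasis that is orthonormal for $\|\cdot\|$. A coordinate $z$ at eigenvalue $\lambda$ then has residual mass $\lambda^mz^2$. Start from $y_0=0$.

In every round, give the target the coordinate $\pm\frac12(2\xi_j)^{-m/2}$ at $\xi_j$, with sign opposite to that of the follower's coordinate. Set one slow coordinate of the target to $\frac12$ and the others to zero. Then $\|u_t\|\le1$ by (9), and each $\xi_j$ has residual mass at least $\omega=2^{-m}/4$.

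If the follower's slow coordinates lie in $[0,\frac12]$, the slow residual mass is at most
$$
\tfrac14\sum_{i\ge1}5^{-im}\le\tfrac5{16}5^{-m}\le\omega/2 .
$$
Lemma 11 gives $\alpha\le4$, so $\theta\ge\frac14$. Each slow coordinate is therefore updated by $y\mapsto qy+(1-q)u$ and stays in $[0,\frac12]$. By induction this holds in all rounds.

Run phases $i=n,n-1,\dots,1$. In phase $i$ the nonzero slow target coordinate is at $5^{-i}$, and the phase ends once its total duration reaches $5^i$. By (3), the follower's coordinate at $5^{-i}$ is then at least $\frac12(1-\exp(-1))$. Phase $j$ has duration at most $2\cdot5^j$, so the phases after phase $i$ have total duration at most $5^i/2$. By (3) again, they reduce this coordinate by at most one half. At the end all $n$ slow coordinates exceed $1/7$.

### Proof of Corollary 4

Corollary 4 locates the threshold for delayed feedback. Let $A$ be the right side of (5), and suppose $rA<1$. Theorem 3, homogeneity and induction on $t$ give $\|y_t\|\le A\|y_0\|$. By (11) and (12),
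$$
\limsup\|y_t\|\le A\limsup\|u_t\|\le rA\limsup\|y_t\|,
$$
so $y_t\to0$.

For the converse, let $n\ge1$ be as in the lower-bound construction and repeat its phases forever. Every cycle ends with $\|y_t\|\ge\sqrt n/7$. The number of rounds in a cycle is bounded because $\alpha\ge1/L$. Start time at the end of the first cycle and let $d$ exceed this bound. The hypothesis then holds for every $r\ge7/\sqrt n$. If $\kappa<5k^2$, then $C_1\ge2$ forces $r\ge1$, and we take $u_t=y_t\ne0$.

### Proof of Proposition 5

Proposition 5 bounds the follower of an isotropic leader and shows that the constant of an exact solver can fail. Since $\|e^+\|_2\le\|e\|_2$, for $t\ge1$,
$$
\|y_t-u_{t-1}\|_2\le\|y_0-u_0\|_2+\sum_{j=1}^{t-1}\|u_j-u_{j-1}\|_2 .
$$
The sum equals $\|u_0\|_2-\|u_{t-1}\|_2$ because $u_j=\gamma^ju_0$. This gives the first claim.

For the second, take $H=\operatorname{diag}(1,3,6)$, $R=(9\delta,5\delta,1)^\top$, $x_0=1$ and $y_0=0$. First let $\gamma=1$. The initial step length is $\frac16(1+5\delta^2)+O(\delta^4)$, so
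$$
R-y_1=\big(\tfrac{15}2\delta,\tfrac52\delta,-5\delta^2\big)^\top+O(\delta^3).
$$
The next two step lengths are $\frac12+O(\delta^2)$, so
$$
R-y_3=\big(\tfrac{15}8\delta,\tfrac58\delta,-20\delta^2\big)^\top+O(\delta^3),\qquad
\|y_3\|_2^2=\|R\|_2^2+\tfrac{125}{32}\delta^2+O(\delta^3).
$$
Fix a small $\delta>0$. The three residuals are nonzero, so the iterates depend continuously on $\gamma$, and $\|y_3\|_2>\|R\|_2$ for some $\gamma<1$. Scaling $R$ scales $y_3$ by the same factor. A large factor gives $\|y_3\|_2>1+\|R\|_2$.

### A comparison lemma for many rounds

The following estimates hold for any target path and are used for Theorems 6 and 8. Subscripts $t$ on $\theta,\alpha,q,o$ refer to round $t$. For $a\le b$, define
$$
\sigma_{ab}=\sum_{t=a}^{b-1}\alpha_t,\qquad\phi_\sigma(\lambda)=\min\{1,4\sigma\lambda\},\qquad K_{ab}=|e_a|_{\phi_{\sigma_{ab}}}.
$$
The quantity $K_{ab}$ measures the part of $e_a$ that can move within the duration $\sigma_{ab}$. It is nondecreasing in $b$ and at most $\|e_a\|$.

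For $t<b$ let $\eta_{tb}=\min\{1,\log(\sigma_{tb}/\sigma_{t+1,b})\}$, with $\eta_{b-1,b}=1$. Define the cost of the target path by
$$
W_{ab}=\inf\sum_{t=a}^{b-1}\Big(\|v_{t+1}-v_t\|+\tfrac32\eta_{tb}\|u_t-v_t\|\Big),
$$
where the infimum is over paths $v_a,\dots,v_b$ with $v_a=u_a$ and $v_b=u_b$. Note that $K_{bb}=W_{bb}=0$.

**Lemma 12 (Comparison).** *Under Assumption 1, for $a<b$,*

$$
\|e_b\|\le\exp(-\mu\sigma_{ab}/2)\|e_a\|+W_{ab},\tag{13}
$$

$$
\|y_b-y_a\|\le1.61K_{ab}+2W_{ab}.\tag{14}
$$

*Let $j\in(a,b]$ be the first index with $\sigma_{jb}\le\sigma_{ab}/16$. For every $l$ with $j\le l\le b$,*

$$
K_{lb}\le0.56K_{ab}+W_{al},\tag{15}
$$

$$
W_{ab}\le7\max_{a\le t\le j}\|u_t-u_a\|+\sum_{t=j}^{l-1}\|u_{t+1}-u_t\|+W_{lb}.\tag{16}
$$

*Proof.* **A weighted estimate.** Let $S_t=\prod_{i=t}^{b-1}q_i$, with $S_b=1$. This function is nonincreasing in $\lambda$, and by (3),
$$
1-\sigma_{tb}\lambda\le S_t\le\exp(-\sigma_{tb}\lambda).
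$$
For any function $\phi$ with values in $[0,1]$, put $\psi_t=S_t(1-S_t)+\phi S_t^2$. We claim that

$$
|e_b|_\phi\le|e_a|_{\psi_a}+W_{ab}.\tag{17}
$$

The weights satisfy $\psi_b=\phi$ and $0\le\psi_t\le S_t$, together with the identity

$$
q_t^2\psi_{t+1}+S_{t+1}q_t(1-q_t)=\psi_t .\tag{18}
$$

They are chosen so that the second term in (18) pays for the overflow. We also need

$$
(1-q_t)\sqrt{S_{t+1}}\le\eta_{tb}\qquad\text{on }[0,\infty).\tag{19}
$$

The left side is at most $1$, which settles $t=b-1$. For $t<b-1$, put $x=\sigma_{t+1,b}/\alpha_t$. The left side is at most $\max_{0\le z\le1}z\exp(-xz/2)$. For such $z$,
$$
(x+\tfrac12)z\exp(-xz/2)\le(xz+\tfrac12)\exp(-xz/2)\le2\exp(-3/4)<1 .
$$
Now (19) follows from $1/(x+\frac12)\le\log(1+1/x)$.

Fix an admissible path $v$, and put $z_t=y_t-v_t$ and $g_t=u_t-v_t$. Then $z_a=e_a$, $z_b=e_b$ and

$$
z_{t+1}=q_tz_t+o_t+(1-q_t)g_t-(v_{t+1}-v_t).\tag{20}
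$$

Let $\Gamma=S_{t+1}(\theta_t)$. By (19), $\Gamma\le\eta_{tb}^2$. We have $\psi_{t+1}\le\Gamma$ on the support of $o_t$, and $\Gamma\le S_{t+1}$ wherever $q_t>0$. Since $e_t=z_t-g_t$, inequality (4) gives
$$
|o_t|_{\psi_{t+1}}\le\sqrt\Gamma\,|z_t-g_t|_{q_t(1-q_t)}\le|z_t|_{S_{t+1}q_t(1-q_t)}+\tfrac12\eta_{tb}\|g_t\| .
$$
The vectors $q_tz_t$ and $o_t$ have disjoint spectral supports. So (18) and the triangle inequality in $\mathbb R^2$ give
$$
|q_tz_t+o_t|_{\psi_{t+1}}\le|z_t|_{\psi_t}+\tfrac12\eta_{tb}\|g_t\| .
$$
Combining this with (19) and (20),
$$
|z_{t+1}|_{\psi_{t+1}}\le|z_t|_{\psi_t}+\tfrac32\eta_{tb}\|g_t\|+\|v_{t+1}-v_t\| .
$$
Summing over $t$ and minimizing over $v$ proves (17).

**Proof of (13).** Take $\phi=1$, so that $\psi_a=S_a$.

**Proof of (14).** Write $\sigma=\sigma_{ab}$. Let $\Pi_-$ project onto the eigenvalues $\lambda<1/\sigma$, and let $\Pi_+=I-\Pi_-$. Since $\theta_t\ge1/\alpha_t\ge1/\sigma$, we have $\Pi_-o_t=0$. Unrolling (20) on the range of $\Pi_-$ gives
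$$
\begin{aligned}
y_b-y_a={}&\Pi_+e_b-(I-\Pi_-S_a)e_a\\
&+\sum_{t=a}^{b-1}\Big(\Pi_-S_{t+1}(1-q_t)g_t+(I-\Pi_-S_{t+1})(v_{t+1}-v_t)\Big).
\end{aligned}
$$
By (19), the sum has norm at most the cost of $v$. The multiplier of $e_a$ lies between $0$ and $\min\{1,\sigma\lambda\}$, so the second term has norm at most $K_{ab}$.

For the first term, use (17) with $\phi=\mathbf 1_{\lambda\ge1/\sigma}$. Below $1/\sigma$ we have $\psi_a\le\min\{\frac14,\sigma\lambda\}=\phi_\sigma/4$. Elsewhere $\psi_a=S_a\le\exp(-1)$ and $\phi_\sigma=1$. Hence $\|\Pi_+e_b\|\le0.61K_{ab}+W_{ab}$, and (14) follows.

**Proof of (15).** Apply (17) on $[a,l]$ with $\phi=\phi_{\sigma_{lb}}$. The product $S=\prod_{t=a}^{l-1}q_t$ satisfies $1-\sigma\lambda\le S\le\exp(-15\sigma\lambda/16)$. Therefore
$$
S(1-S)\le\tfrac14\phi_\sigma,\qquad\phi S^2\le\tfrac1{16}\,4\sigma\lambda\exp(-15\sigma\lambda/8)\le\tfrac1{16}\phi_\sigma .
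$$
It remains to note that $\sqrt{5/16}<0.56$.

**Proof of (16).** Take $v_t=u_a$ for $a\le t<j$, take $v_t=u_t$ for $j\le t\le l$, and minimize over the rest of the path. By the choice of $j$,
$$
\sum_{t=a}^{j-1}\eta_{tb}\le\log(\sigma_{ab}/\sigma_{j-1,b})+1\le\log16+1 .
$$
The rounds before $j$ thus cost at most $1+\frac32(1+\log16)<7$ times the maximum in (16). ∎

### Proof of Theorem 6

Theorem 6 asserts the transient bound (6) and the rate (7).

**The transient.** We prove by induction on $b-a$ that

$$
W_{ab}\le60rK_{ab}.\tag{21}
$$

The case $a=b$ is trivial. Let $a<b$, let $j$ be as in Lemma 12, and recall that $60r\le0.2$. For $a\le t<b$, the induction hypothesis and (14) give
$$
\|u_t-u_a\|\le r\|y_t-y_a\|\le2.01\,rK_{ab}.
$$

If $j<b$, both $[a,j]$ and $[j,b]$ are shorter than $[a,b]$. Then (15) gives $K_{jb}\le0.76K_{ab}$, and (16) with $l=j$ gives
$$
W_{ab}\le(7\cdot2.01+60\cdot0.76)\,rK_{ab}\le60rK_{ab}.
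$$
If $j=b$, then (14) and (16) give $W_{ab}\le7r(2.01K_{ab}+2W_{ab})$. Since $W_{ab}$ is finite, it follows that $W_{ab}\le15rK_{ab}$. This proves (21).

Inserting (21) into (13), we obtain

$$
\|e_b\|\le\big(\exp(-\mu\sigma_{ab}/2)+60r\big)\|e_a\| .\tag{22}
$$

This proves (6). It also shows that the error halves whenever $\sigma_{ab}\ge3/\mu$.

**The rate.** It remains to show that rounds of short duration also make progress. Define a norm by
$$
\Psi(v)^2=\int\min\{1,\lambda^{-m}\}\,d\nu_v ,\qquad\text{so that}\qquad\min\{1,\mu\}\|v\|\le\Psi(v)\le\|v\| .
$$
Consider one round with error $e$ and $\nu=\nu_e$. By (3), both $(1-q)^2\lambda^{-m}$ and $\theta^{-m}q$ are at most $\min\{\alpha^m,\lambda^{-m}\}$. For the latter we use $\theta^{-1}\le\alpha$ and $x^m\exp(-x)\le1$. By (4), both $\|(1-q)e\|$ and $\|o\|$ are then at most $\max\{1,\alpha\}\Psi(e)$. Hence

$$
\|e-e^+\|\le2\max\{1,\alpha\}\Psi(e),\qquad\Psi(e^+)\le2\max\{1,\alpha\}\Psi(e).\tag{23}
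$$

Now suppose $\alpha<1$, so that $\theta>1$. Let $J=\int P^2d\nu$, with $P$ from Lemma 10. By (2) and that lemma,
$$
J\le\alpha\int\lambda P^2d\nu\le256\,\alpha\Psi(e)^2,\qquad\nu([0,1])\le6J .
$$
On $[0,1]$ we have $0\le p\le1$ and $P^2-p^2\le1-p^2\le2\lambda$. CG optimality therefore gives
$$
\int_{\lambda>1}p^2\lambda^{-1}d\nu\le\int_{\lambda\le1}(P^2-p^2)\lambda^{-1}d\nu+\int_{\lambda>1}P^2\lambda^{-1}d\nu\le13J .
$$
Consequently,

$$
\Psi(e^+)^2\le19J\le4864\,\alpha\,\Psi(e)^2\qquad(\alpha<1).\tag{24}
$$

The target moves by at most $r\|e_t-e_t^+\|$, so $\Psi(e_{t+1})\le\Psi(e_t^+)+r\|e_t-e_t^+\|$. By (23) and (24), this is at most $\frac12\Psi(e_t)$ when $\alpha_t\le10^{-5}$, and it is always at most $3\max\{1,\alpha_t\}\Psi(e_t)$. Thus a universal $C_2$ satisfies
$$
\Psi(e_{t+1})\le\tfrac12\exp(C_2\alpha_t)\Psi(e_t)\qquad\text{in every round.}
$$

If $\sigma_{ab}<3/\mu$, it follows that
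$$
\|e_b\|\le\max\{1,1/\mu\}\,2^{-(b-a)}\exp(3C_2/\mu)\,\|e_a\| .
$$
This is at most $\frac12\|e_a\|$ once $b-a\ge C_3(1+1/\mu)$, for a universal $C_3$. If $\sigma_{ab}\ge3/\mu$, then (22) gives the same conclusion. So the error halves over every interval of at least $C_3(1+\kappa/k^2)$ rounds, which proves (7).

### Proof of Theorem 8

Theorem 8 extends stability to the leaders of Assumption 3. Rescale the leader norm so that $s=1$, and increase $c$ if necessary so that $\chi r=10^{-5}$. Then $c=r(1-\gamma)$, and $x^\star$ is $r$-Lipschitz. Put $\ell_t=\|x_t-x^\star(y_t)\|$.

On an interval $[a,l]$, let $Y=\max_{a\le t\le l}\|y_t-y_a\|$. Iterating the leader's Lipschitz bound gives
$$
\|x_t-x^\star(y_a)\|\le\gamma^{t-a}\ell_a+rY .
$$
Within the interval it follows that

$$
\begin{gathered}
\|u_t-u_a\|\le2\ell_a+rY,\qquad\ell_t\le\gamma^{t-a}\ell_a+2rY,\\
\|u_{t+1}-u_t\|\le\chi(1-\gamma)(\ell_a+2rY).
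\end{gathered}\tag{25}
$$

Let $Z_{ab}=\ell_a+20rK_{ab}$. We prove by induction on $b-a$ that

$$
W_{ab}\le100\chi Z_{ab},\qquad\text{equivalently}\qquad rW_{ab}\le10^{-3}Z_{ab}.\tag{26}
$$

The case $a=b$ is trivial. Otherwise take $j$ from Lemma 12, put $h=\lceil1/(1-\gamma)\rceil$, and let $l=\min\{b,j+h\}$. Since $h(1-\gamma)\le2$, inequalities (16) and (25) give
$$
W_{ab}\le16\chi(\ell_a+rY)+W_{lb}.
$$

Suppose $l<b$. The induction hypothesis and (14) give $rY\le2rK_{ab}+0.002Z_{ab}$, so $\ell_a+rY\le1.002Z_{ab}$. Also $\gamma^{l-a}\le\frac12$. By (15) and (25),
$$
Z_{lb}\le\tfrac12\ell_a+2rY+20r(0.56K_{ab}+W_{al})\le\tfrac12\ell_a+15.2\,rK_{ab}+0.024Z_{ab}\le0.784Z_{ab}.
$$
Hence $W_{ab}\le(16.04+78.4)\chi Z_{ab}$, as required.

If $l=b$, then (14) gives instead $W_{ab}\le16\chi(1.002Z_{ab}+2rW_{ab})$, so $W_{ab}\le17\chi Z_{ab}$. This proves (26), and (8) follows from (13).

For convergence, let $E_t=\ell_t+20r\|e_t\|$ and $n=b-a$. Use (25) with $l=b$, together with (13), (14), (26) and $\mu\sigma_{ab}\ge n/\kappa$. They give
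$$
E_b\le\gamma^n\ell_a+\big(4+20\exp(-n/(2\kappa))\big)r\|e_a\|+0.024E_a .
$$
So $E_b\le\frac12E_a$ whenever $n\ge\max\{4\kappa,1/(1-\gamma)\}$. Finally, $y^\star\circ x^\star$ is an $r$-contraction, and its residual at $y_t$ is at most $\|e_t\|+\ell_t$. Thus $y_t$ converges linearly to its unique fixed point, and $x_t$ converges linearly to the image of that point under $x^\star$.

### Proof of Theorem 9

Theorem 9 classifies the constant budgets under strong feedback. In the first two parts, translate so that $y_\infty=0$.

**One step.** Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$, and let $V(y)=\langle y,H^{-1}y\rangle$. For $e\ne0$ the round is $y^+=y-\alpha He$, with $\alpha=\int d\nu/\int\lambda\,d\nu$. The functions $\lambda$ and $\lambda^{-m}$ are oppositely ordered, so Chebyshev's integral inequality gives $\alpha\langle e,He\rangle\le\|e\|^2$. Therefore
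$$
V(y^+)-V(y)\le\alpha\big(\|e\|^2-2\langle y,e\rangle\big)=\alpha\big(\|T(y)\|^2-\|y\|^2\big)\le-\frac{1-r^2}{\kappa}V(y).
$$

**Many steps.** Here $\mu\ge16(1-r)^{-2/3}>1$. CG optimality and Lemma 10 give
$$
\|e^+\|^2\le\int P^2\lambda^{-1}d\nu\le256\mu^{-3}\|e\|^2\le\Big(\frac{1-r}4\Big)^2\|e\|^2 .
$$
Hence $\|y^+\|\le\|T(y)\|+\|e^+\|\le\frac{1+r}2\|y\|$.

**An unstable alternation.** In the plane, let
$$
T_0=\begin{bmatrix}-1/2&-2/3\\2/3&-1/2\end{bmatrix},\qquad\Pi=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad Q=I-\Pi+\Pi T_0 .
$$
The map $T_0$ is $5/6$ times a rotation, and $Q$ solves only for the second coordinate. We compute
$$
T_0Q=\begin{bmatrix}-17/18&1/3\\1/3&1/4\end{bmatrix},\qquad\det(I+T_0Q)=-\frac1{24}.
$$
So $T_0Q\bar y_0=-\tau\bar y_0$ for some $\tau>1$ and some unit vector $\bar y_0$. Put $\bar y_1=Q\bar y_0$ and $\bar e_i=(I-T_0)\bar y_i$. The vectors $\bar y_0$ and $\bar y_1$ are independent, because $T_0\bar y_1=-\tau\bar y_0$ and $T_0$ has no real eigenvector. They satisfy

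$$
\bar y_0-\bar y_1=\Pi\bar e_0\ne0,\qquad\bar y_1+\tau\bar y_0=\bar e_1 .\tag{27}
$$

**Realization by CG.** Let $H$ have the eigenvalues $\delta^3,\xi_1,\dots,\xi_k$ for a small $\delta>0$. Use an eigenbasis that is orthonormal for $\|\cdot\|$, and identify the plane with its first two coordinates. All $O(\cdot)$ terms below are uniform in $k$ and $\beta$.

Let $e_0$ equal $\bar e_0$ in the plane and have coordinate $\delta(2\xi_j)^{-m/2}$ at $\xi_j$ for $j\ge2$. By (9), $\|e_0-\bar e_0\|\le\delta$. For small $\delta$, every $\xi_j$ has residual mass at least $\delta^2/4$, while the slow eigenvalue has mass $O(\delta^3)$. Lemma 11 gives $\alpha\le4$, so $1-q(\delta^3)\le4\delta^3$.

Applying (2) to $f=\prod_{j\ge2}(\lambda-\xi_j)$ shows that $\theta\le\xi_1$. Thus $q$ vanishes at every $\xi_j$, and (4) gives $\|o\|=O(\delta^{3/2})$. The correction made in this round is therefore
$$
d_0=e_0-e_0^+=\Pi\bar e_0+O(\delta).
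$$
Let $e_1=\bar e_1$. This error involves at most two eigenvalues, so a budget $k\ge2$ removes it exactly.

Define $y_0=(d_0+e_1)/(1+\tau)$ and $y_1=y_0-d_0$. By (27), $y_i=\bar y_i+O(\delta)$, so $y_0$ and $y_1$ remain uniformly independent for small $\delta$. Define a linear map $T$ by
$$
Ty_i=y_i-e_i=T_0\bar y_i+O(\delta)\qquad(i=0,1),
$$
and let $T$ vanish on the orthogonal complement of their span. Then $\|T\|=5/6+O(\delta)$. Fix a universal $\delta$ for which the preceding estimates hold and $\|T\|\le0.84$. Put $C_0=\delta^{-3}$, so that the spectrum lies in $[\mu,L]$ whenever $\kappa\ge C_0k^2$.

Starting from $y_0$, the iteration has error $e_0$ and moves to $y_1$. It then has error $e_1$ and moves to $y_1-e_1=-\tau y_0$. A CG round with linear feedback commutes with multiplication by real scalars. Hence $y_{2n+i}=(-\tau)^ny_i$ for $i=0,1$ and all $n\ge0$, and the iteration diverges exponentially. ∎
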